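# Balanced Three-Phase Optimal Power Flow with Storage: The Limits of the Single-Phase Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grangereau, van Ackooij and Gaubert proved that multi-stage AC Optimal Power Flow has no relaxation gap on single-phase radial networks without reverse power flow. Such results are applied to balanced three-phase networks through the single-phase equivalent. We study when this is legitimate if the phases can be controlled separately.

We consider passive radial networks without shunts or reverse flow, with identical data on the three phases and convex costs that do not reward losses. The zero-sequence impedance of every line is $\kappa\ge1$ times its positive-sequence impedance. The answer depends on an index $\Gamma_i$ computed from the impedances between bus $i$ and the substation.

Suppose that currents are not limited and that voltage unbalance is limited to $u\le1/2$. If $(1+4u)\Gamma_i\le\kappa+1$ at every bus, the single-phase equivalent gives the optimal value. If $\Gamma_i>\kappa+1$ at one bus, then for every $u>0$ there are instances with loads only whose optimal points are all unbalanced, and the multi-period problem is NP-hard on that fixed network. A current limit adds the threshold $2$ at the upstream bus of its line. The semidefinite relaxation has no gap on any instance if and only if $\Gamma_i\le1$ at every bus.

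**Keywords:** Optimal Power Flow, three-phase networks, symmetry breaking, convex relaxation, NP-hardness

## 1. Introduction

### 1.1. Motivation

A three-phase network is called balanced when its data are the same on all phases. Its power flow is usually computed on one phase only, because symmetric equations with a locally unique solution have a symmetric solution. This argument does not apply to the Optimal Power Flow (OPF) problem. Batteries and inverters on different phases can receive different set-points, and a symmetric non-convex problem need not have a symmetric optimum [1].

We show that the symmetry does break, even under arbitrarily light load. With a neutral conductor, a suitable unbalance can raise all three phase-to-neutral voltages at once. Creating it causes losses, which lower these voltages. The losses matter less when the unbalance builds up over many lines, so the depth of the feeder decides which effect prevails.

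### 1.2. The single-phase Optimal Power Flow problem

Grangereau, van Ackooij and Gaubert [2] study the multi-stage stochastic OPF problem with storage on radial networks. Building on [3], they give conditions under which its Second-Order Cone (SOC) relaxation has no gap. Absence of reverse power flow is one such condition. They include balanced three-phase networks by reduction to one phase, and leave the multi-phase problem open [2, Section 5.4].

Their theorems apply to balanced *operation*. The smallest step beyond them is to keep the data balanced and let the operator choose.

### 1.3. Contributions

We work with symmetric lines having a common real ratio $\kappa$, and without reverse power flow. For the index $\Gamma_i$ defined in (6) and the unbalance limit $u$, we obtain the following thresholds (Theorems 1 and 3).

| Property | Holds for all instances if | Fails for some instance if |
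|---|---|---|
| Semidefinite relaxation has no gap | all $\Gamma_i\le1$ | some $\Gamma_i>1$ |
| Single-phase value is correct, without current limits | $u\le\frac12$ and all $(1+4u)\Gamma_i\le\kappa+1$ | some $\Gamma_i>\kappa+1$ |
| Single-phase value is correct, with current limits | in addition, $(1+4u)\Gamma_j\le2$ at the upstream bus $j$ of each limited line | $\Gamma_j>2$ at one such bus |

The counterexamples exist for every $u>0$ and contain no generation. Above the threshold $\kappa+1$, the multi-period problem is NP-hard on every fixed network with rational parameters (Theorem 4), although its single-phase equivalent is solved by a convex program. We also bound the error of the single-phase equivalent (Theorem 2) and show that it can be large when unbalance is not limited.

### 1.4. Related work

The exactness conditions of [2–6] concern single-phase models. The reduction of three-phase equations to one phase is classical [7]. It assumes that voltages and currents are in positive sequence; see [8] for a recent statement. To our knowledge, no earlier work determines when this assumption preserves the optimal value.

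Semidefinite relaxations of the multi-phase problem were developed in [9, 10]. Sufficient conditions for their exactness, based on the location of active constraints and cost terms, are given in [11], and delta connections are treated in [12]. Our condition concerns balanced data only, but it is necessary and sufficient.

AC feasibility is strongly NP-hard on general networks [13] and weakly NP-hard on trees [14]. Those reductions use networks of growing size and are already hard on one phase. Ours uses a fixed network, and its difficulty comes entirely from unbalanced operation. As in [14], we start from a subset-sum type problem.

### 1.5. Outline of the paper

Section 2 defines the model. Section 3 proves the sufficient conditions, Section 4 their sharpness, and Section 5 the hardness result. Section 6 discusses the assumptions, and Section 7 gives explicit examples.

### 1.6. Notation

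We write $\mathbf i$ for the imaginary unit and $z^*$ for the conjugate of $z$. The order $\le_{\mathbb C}$ compares real and imaginary parts separately, and $x_+=\max(x,0)$.

The network is a tree rooted at the slack bus $0$. Line $i$ goes from bus $i$ to its parent $\pi(i)$ and has impedance $z_i\ne0$, with $z_i\ge_{\mathbb C}0$. The lines between $i$ and $0$ form the set $\mathcal P_i$, and $Z_i=\sum_{k\in\mathcal P_i}z_k$.

Operations on vectors $X=(X^{\rm a},X^{\rm b},X^{\rm c})$ are taken phase by phase, and $\langle X\rangle$ is the mean over the phases. Let $\mathbf 1=(1,1,1)$ and $E=(1,e^{-2\pi\mathbf i/3},e^{2\pi\mathbf i/3})$, so that $EE=E^*$. The symmetrical components [7] are defined by
$$X=X^+E+X^-E^*+X^0\mathbf 1.$$
For $w\in\mathbb C$, the vectors $\Re(wE)$ and $\Re(wE^*)$ have mean $0$ and mean square $|w|^2/2$. Their largest entry is at least $|w|/2$, and their smallest is at most $-|w|/2$.

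## 2. The balanced three-phase multi-stage model

### 2.1. Formulation of the problem

All variables are indexed by the nodes of a finite scenario tree, which ensures non-anticipativity. We omit this index.

Line $i$ has impedance matrix $z_iM$, where $MX=X+(\kappa-1)X^0\mathbf 1$ and $\kappa\ge1$. The phase-to-neutral voltages $V_i$, line currents $I_i$ and injections $s_i$ lie in $\mathbb C^3$. With $I_0=0$, they satisfy
$$V_0=E,\qquad V_i-V_{\pi(i)}=z_iMI_i,\qquad s_i=V_i\Big(I_i-\sum_{\pi(k)=i}I_k\Big)^*.\tag{1}$$
For $i\neq0$ we impose, on each phase,
$$\underline v_i\le|V_i|^2\le\overline v_i,\qquad |I_i|^2\le\overline{\mathcal I}_i,\qquad |V_iI_i^*|\le\overline S_i,\tag{2}$$
where $\underline v_i>0$ and the upper limits may be infinite. Unbalance is limited by
$$|V_i^-|\le u|V_i^+|,\qquad |V_i^0|\le u|V_i^+|.\tag{3}$$
The value $u=\infty$ means that (3) is dropped.

A schedule $d$ for one phase collects the device variables of [2]. It determines the injections $s=p^{\rm inj}-p^{\rm abs}+\mathbf iq-s^{\rm d}$ at the non-slack buses, where $s^{\rm d}$ is the demand. The triple $(d^{\rm a},d^{\rm b},d^{\rm c})$ must lie in a compact convex set $\mathcal D$ that is invariant under cyclic shifts of the phases. Put $\mathcal D_1=\{d:(d,d,d)\in\mathcal D\}$. By convexity, $\mathcal D_1$ contains the mean of every admissible triple.

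The devices are *separate* if each phase has its own copy of those of [2]. In that case $p^{\rm inj}$, $p^{\rm abs}$ and $q$ lie in intervals. A state of charge changes by $(\rho^{\rm abs}p^{\rm abs}-\rho^{\rm inj}p^{\rm inj})\Delta_t$ over a step of length $\Delta_t$, and must be within its bounds after each step. General sets $\mathcal D$ also describe converters that move power between phases.

Let $\mathcal I_i=\langle|I_i|^2\rangle+(\kappa-1)|I_i^0|^2$, so that the loss in line $i$ is $3z_i\mathcal I_i$. Problem $(P_3)$ is
$$\min\ \frac13\sum_\varphi C(d^\varphi,s_0^\varphi,\mathcal I)\quad\text{subject to (1)–(3) and }(d^{\rm a},d^{\rm b},d^{\rm c})\in\mathcal D.$$
The expected cost $C$ is convex, and non-decreasing in $\Re s_0$, $\Im s_0$ and $\mathcal I$. An infeasible problem has value $+\infty$.

### 2.2. Single-phase equivalent and convex relaxations

A point is *balanced* if its three schedules agree and all $V_i$ are multiples of $E$. Restricting $(P_3)$ to balanced points gives the problem of [2], which we call $(P_1)$. In the Branch Flow Model [15], its equations are $v_0=1$, $S_0=0$ and
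$$S_i=s_i+\sum_{\pi(k)=i}(S_k-z_k\mathcal I_k),\qquad v_i-v_{\pi(i)}=2\Re(z_i^*S_i)-|z_i|^2\mathcal I_i,\tag{4}$$
$$v_i\mathcal I_i=|S_i|^2.\tag{5}$$
The limits (2) apply to $v_i$, $\mathcal I_i$ and $|S_i|$, and $d\in\mathcal D_1$.

Replacing (5) by $v_i\mathcal I_i\ge|S_i|^2$ gives $(P_{\rm SOC})$. A solution of (4) with $v>0$ that satisfies this inequality is called a *relaxed flow*.

The semidefinite relaxation $(P_{\rm SDP})$ drops the rank constraint on the Gram matrix of the voltages [9, 10]. Equivalently, each phasor becomes a vector in some $\mathbb C^m$, products $XY^*$ become scalar products, and $V_0=Ee_1$, where $e_1$ is the first basis vector. Clearly
$$val(P_{\rm SDP})\le val(P_3)\le val(P_1).$$

### 2.3. Main assumption and feeder index

We use the condition of [2, Proposition 2].

**(H.NR)** For every $d\in\mathcal D_1$ and $i\ne0$, the total injection $S_i^{\rm Lin}$ of the subtree rooted at $i$ satisfies $S_i^{\rm Lin}\le_{\mathbb C}0$. Moreover, $\overline v_i\ge1$.

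Define
$$w_k=|Z_k|^2-|Z_{\pi(k)}|^2,\qquad h_k=\frac{|z_k|^2}{w_k},\qquad H_i=\sum_{k\in\mathcal P_i}h_k,\qquad \Gamma_i=(\kappa-1)H_i.\tag{6}$$
Passivity gives $0<h_k\le1$. We have $H_0=0$ and $H_i\ge1$ for $i\ne0$. If the lines are identical, a bus at depth $n$ has $H=1+\frac13+\dots+\frac1{2n-1}$.

## 3. Conditions ensuring that balanced operation is optimal

Solving (4) for $S$ and $v$ gives
$$S_i=S_i^{\rm Lin}-\sum_{k\text{ strictly below }i}z_k\mathcal I_k,\qquad v_i=v_i^{\rm Lin}-\sum_kw_{ik}\mathcal I_k,\tag{7}$$
where $v^{\rm Lin}$ is affine in the injections. The coefficient $w_{ik}$ is the sum of $2\Re(z_l^*z_k)$ over the lines $l\in\mathcal P_i$ strictly above $k$, plus $|z_k|^2$ if $k\in\mathcal P_i$. Hence $w_{ik}\ge0$, and $w_{ik}=w_k$ for $k\in\mathcal P_i$.

The first lemma is a special case of the rounding argument of [3] and [2, Corollary 1].

**Lemma 1.** *Let $(S,\mathcal I,v)$ be a relaxed flow with $S^{\rm Lin}\le_{\mathbb C}0$. Then $v_i\le v_{\pi(i)}$ for all $i\ne0$. Moreover, (4)–(5) have a solution with the same non-slack injections such that*
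$$\mathcal I'\le\mathcal I,\qquad S\le_{\mathbb C}S'\le_{\mathbb C}0,\qquad v\le v'\le1,\qquad s_0'\le_{\mathbb C}s_0.$$

*Proof.* For fixed non-slack injections, $S$, $v$ and $-s_0$ are non-increasing functions of the squared currents. On the box $[0,\mathcal I]$ we therefore have $S\le_{\mathbb C}0$ and $v>0$, and (4) gives $v_i\le v_{\pi(i)}$.

The map sending the squared currents to $(|S_i|^2/v_i)_i$ is continuous and non-decreasing on this box, and maps it into itself. Its iterates from $\mathcal I$ decrease to a fixed point $\mathcal I'$, which has the stated properties. ∎

In particular, $val(P_1)=val(P_{\rm SOC})$ under (H.NR).

To pass from three phases to one, put $\lambda=1-1/\kappa$ and define the Hermitian product and squared norm
$$(X|Y)=\langle XY^*\rangle-\lambda X^0Y^{0*},\qquad N(X)=(X|X)=|X^+|^2+|X^-|^2+|X^0|^2/\kappa.$$
This product satisfies $(X|MY)=\langle XY^*\rangle$.

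**Lemma 2.** *Consider a solution of (1), possibly vector-valued, with non-zero voltages. Then $v_i=N(V_i)$, $S_i=\langle V_iI_i^*\rangle$ and $\mathcal I_i$ form a relaxed flow with injections $\langle s_i\rangle$. If this flow has $S^{\rm Lin}\le_{\mathbb C}0$, the solution given by Lemma 1 satisfies, for $i\ne0$,*
$$v_i'\ge|V_i^+|^2+\Big(1+\frac1{H_i}\Big)\Big(|V_i^-|^2+\frac{|V_i^0|^2}\kappa\Big),\tag{8}$$
$$v'_{\pi(i)}\,\mathcal I_i'\le\langle|V_{\pi(i)}|\rangle^2\max_\varphi|I_i^\varphi|^2.\tag{9}$$

*Proof.* Let $J_i=MI_i$. Then $S_i=(V_i|J_i)$, $\mathcal I_i=N(J_i)$ and $V_{\pi(i)}=V_i-z_iJ_i$. Expanding $N(V_{\pi(i)})$ gives the second equation of (4). The first follows from (1) and
$$\hat S_i:=S_i-z_i\mathcal I_i=\langle V_{\pi(i)}I_i^*\rangle.$$

Let
$$\operatorname{sn}(X,Y)=\Big(1-\frac{|(X|Y)|^2}{N(X)N(Y)}\Big)^{1/2}.$$
This is the operator-norm distance between the orthogonal projectors onto $X$ and $Y$, so it satisfies the triangle inequality. The pairs $(V_k,z_kJ_k)$ and $(V_k,V_{\pi(k)})$ have the same Gram determinant. Thus
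$$|z_k|^2(v_k\mathcal I_k-|S_k|^2)=v_kv_{\pi(k)}\operatorname{sn}(V_k,V_{\pi(k)})^2\ge0,$$
and we have a relaxed flow.

Lemma 1 gives $\mathcal I_k'\le|S_k|^2/v_k$, and $v_{\pi(k)}\ge v_i$ for $k\in\mathcal P_i$. By (7), Cauchy–Schwarz and the triangle inequality,
$$v_i'-v_i\ge\sum_{k\in\mathcal P_i}w_k\Big(\mathcal I_k-\frac{|S_k|^2}{v_k}\Big)\ge v_i\sum_{k\in\mathcal P_i}\frac{\operatorname{sn}(V_k,V_{\pi(k)})^2}{h_k}\ge\frac{v_i\operatorname{sn}(V_i,V_0)^2}{H_i}.$$
Since $v_i\operatorname{sn}(V_i,V_0)^2\ge v_i-|V_i^+|^2$, this proves (8).

Finally, $\hat S_i\le_{\mathbb C}\hat S_i'\le_{\mathbb C}0$, so (4)–(5) give $v'_{\pi(i)}\mathcal I_i'=|\hat S_i'|^2\le|\hat S_i|^2$. This proves (9). ∎

The three thresholds come from comparing (8) with the quadratic mean, the arithmetic mean and the minimum of the phase voltage magnitudes.

**Lemma 3.** *Let $V\in\mathbb C^3$, $H\ge1$, $\Gamma=(\kappa-1)H$ and*
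$$B=|V^+|^2+(1+1/H)(|V^-|^2+|V^0|^2/\kappa).$$

1. *If $\Gamma\le1$, then $\langle|V|^2\rangle\le B$. This also holds for vector-valued $V$.*
2. *If (3) holds with $u\le1/2$ and $(1+4u)\Gamma\le2$, then $\langle|V|\rangle^2\le B$.*
3. *If (3) holds with $u\le1/2$ and $(1+4u)\Gamma\le\kappa+1$, then $\min_\varphi|V^\varphi|^2\le B$.*

*Proof.* Put $\alpha=|V^-|$ and $\beta=|V^0|$. Then
$$\langle|V|^2\rangle-B=\theta\beta^2-\frac{\alpha^2}H,\qquad\theta=\frac{\Gamma-1}{\kappa H}<1.\tag{10}$$
If $\Gamma\le1$ or $V=0$, all three conclusions follow. Otherwise $\theta>0$, and for parts 2 and 3 we may normalize $V^+=1$. Expanding $|V|^2$ gives
$$|V|^2=\langle|V|^2\rangle+2\Re(gE),\qquad g=V^-+V^{0*}+V^{-*}V^0.$$
In particular, $\beta\le(1+u)\alpha+|g|$.

*Part 2.* Let $\sigma^2=\langle|V|^2\rangle-\langle|V|\rangle^2$ be the variance of the three magnitudes. These are at most $1+2u$, and their squares have variance $2|g|^2$. Hence $|g|\le\sqrt2(1+2u)\sigma$, and
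$$\beta^2\le(1+2u)^2(\alpha+\sqrt2\sigma)^2\le(1+2u)^2(H+2)(\alpha^2/H+\sigma^2).$$
Since $\kappa H=H+\Gamma$ and $\Gamma\le2$,
$$\theta(H+2)=(\Gamma-1)\frac{H+2}{H+\Gamma}\le2-\frac2\Gamma\le1-4u.$$
As $(1-4u)(1+2u)^2\le1$, we obtain $\theta\beta^2\le\alpha^2/H+\sigma^2$. Now apply (10).

*Part 3.* We have $\min_\varphi|V^\varphi|^2\le\langle|V|^2\rangle-|g|$ and $\beta^2\le(1+u)^2\alpha^2+2\beta|g|$. Moreover, $2\beta\theta\le1$ and
$$\theta H(1+u)^2\le(\Gamma-1)(1+4u)/\kappa\le1.$$
Thus $\theta\beta^2\le\alpha^2/H+|g|$, and (10) concludes. ∎

**Theorem 1 (A priori conditions).** *Assume (H.NR).*

1. *If $\Gamma_i\le1$ at every bus, then $val(P_{\rm SDP})=val(P_3)=val(P_1)=val(P_{\rm SOC})$ for every $u$.*
2. *Suppose that $u\le1/2$, that $(1+4u)\Gamma_i\le\kappa+1$ at every bus, and that $(1+4u)\Gamma_{\pi(i)}\le2$ whenever $\overline{\mathcal I}_i<\infty$. Then $val(P_3)=val(P_1)=val(P_{\rm SOC})$.*

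*Proof.* Take a feasible point of $(P_{\rm SDP})$ in case 1, or of $(P_3)$ in case 2. Average its three schedules, and apply Lemmas 2 and 1 at each node of the scenario tree.

By convexity and monotonicity of $C$, the cost does not increase. We have $v_i'\le1\le\overline v_i$ and $|S_i'|\le|S_i|\le\overline S_i$.

Inequality (8) and Lemma 3 give $v_i'\ge\min_\varphi|V_i^\varphi|^2\ge\underline v_i$. If $\overline{\mathcal I}_i<\infty$, they also give $v'_{\pi(i)}\ge\langle|V_{\pi(i)}|\rangle^2$; this is trivial when $\pi(i)=0$. Then (9) yields $\mathcal I_i'\le\overline{\mathcal I}_i$. The new point is therefore feasible for $(P_1)$. ∎

Let $(P_{\rm SOC}^\chi)$ denote $(P_{\rm SOC})$ with the limits $\underline v/\chi$ and $\chi\overline{\mathcal I}$.

**Theorem 2 (A posteriori bound).** *Assume (H.NR) and let $\chi=\min(\kappa,1+u^2)$. Then*
$$val(P^\chi_{\rm SOC})\le val(P_3)\le val(P_{\rm SOC}).$$

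*Proof.* We have $\langle|V_i|^2\rangle\le\chi N(V_i)\le\chi v_i'$. Use this in place of Lemma 3 in the previous proof. ∎

## 4. Sharpness of the conditions

Call an instance *load-only* if it is deterministic, has separate devices, has $\overline v\ge1$, and allows only injections $\le_{\mathbb C}0$ on every phase of every non-slack bus. Such instances satisfy (H.NR). A charging-only battery and a reactive device let an injection range over any rectangle in the third quadrant.

### 4.1. An identity around a lightly loaded point

Fix the network and a bus. Label the path to this bus $0,1,\dots,n$, and write $H=H_n$ and $\Gamma=\Gamma_n$. Unless stated otherwise, our instances have $\underline v=0.9$, $\overline v=1.1$, no line limits, and no injection off the path. Currents off the path then vanish in $(P_1)$ and $(P_3)$, so we ignore those buses. Constants in $O(\cdot)$ may depend on the network.

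For small $\varepsilon>0$, define a balanced *reference point* $I_k=j_kE$, $V_k=U_kE$ by
$$j_k=-\varepsilon(n+1-k)(1-\mathbf i),\qquad U_0=1,\qquad U_k=U_{k-1}+z_kj_k.$$
Its injections $s_k^{\rm ref}=-\varepsilon(1+\mathbf i)U_k$ lie in the open third quadrant.

If a feasible point of $(P_3)$ has injections $O(\varepsilon)$, the lower voltage limits make its currents $O(\varepsilon)$. The map $I\mapsto(s_1,\dots,s_n)$ defined by (1) has an invertible differential at $I=0$. Consequently,
$$I\mapsto s\text{ is bi-Lipschitz on such points, uniformly for small }\varepsilon.\tag{11}$$

For any solution of (1), put $W_k=V_k/U_k$ and $D=W_n-W_0$. The next lemma is a Lagrangian identity, in the spirit of the dual certificates of [16].

**Lemma 4.** *For small $\varepsilon$, there are an affine function $F:\mathbb C^n\to\mathbb R$ and numbers $\tilde h_k=h_k+O(\varepsilon)$, with sum $\tilde H$, such that the following hold.*

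1. *Every relaxed flow on the path satisfies $v_n\le|U_n|^2F(s)$.*
2. *Every solution of (1) on the path, possibly vector-valued, satisfies*
$$F(\langle s\rangle)=N(W_n)+\frac{N(D)}{\tilde H}+R,\qquad R=\sum_k\frac1{\tilde h_k}N\Big(W_k-W_{k-1}-\frac{\tilde h_k}{\tilde H}D\Big).\tag{12}$$

*The coefficients of $F$ are rational functions of $\varepsilon$, the resistances and the reactances.*

*Proof.* Put $y_k=j_k/U_k=O(\varepsilon)$ and
$$\sigma_k=\mathcal I_k-2\Re(y_kS_k)+|y_k|^2v_k.$$
On relaxed flows, $\sigma_k\ge0$. By (7), $\sigma$ is $(\mathrm{Id}+O(\varepsilon))\mathcal I$ plus an affine function of $s$. Solve this relation for $\mathcal I$ and substitute in (7). For every solution of (4), this gives
$$v_n=|U_n|^2F(s)-\sum_k\tilde w_k\sigma_k,\qquad\tilde w_k=w_k+O(\varepsilon)>0,$$
with $F$ affine. This proves part 1.

For the flow of Lemma 2, we have $v_n=|U_n|^2N(W_n)$ and $\sigma_k=N(J_k-y_kV_k)$, where
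$$J_k-y_kV_k=\frac{U_{k-1}}{z_k}(W_k-W_{k-1}).$$
With $\tilde h_k=|U_nz_k|^2/(\tilde w_k|U_{k-1}|^2)$, it follows that
$$F(\langle s\rangle)=N(W_n)+\sum_kN(W_k-W_{k-1})/\tilde h_k.$$
The differences $W_k-W_{k-1}$ sum to $D$, and completing the square gives (12). ∎

In particular, $F(s^{\rm ref})=1$. For each $D$ there is exactly one solution of (1) with $R=0$, which we call the *straight point* of $D$. It tends to the reference point as $D\to0$. For small $D$, it therefore satisfies (3) and the default limits, and its injections lie in the open third quadrant.

We shall also use (12) in the form
$$F(\langle s\rangle)=\langle|W_n|^2\rangle+\frac{\langle|D|^2\rangle}{\tilde H}-\lambda\Big(1+\frac1{\tilde H}\Big)|D^0|^2+R,\tag{13}$$
together with the constant
$$\gamma=\lambda\Big(1+\frac1H\Big)-\frac2H=\frac{\Gamma-\kappa-1}{\kappa H}.$$

### 4.2. Counterexamples above each threshold

**Theorem 3 (Sharpness).** *Fix a network, a bus $n$ and $u\in(0,\infty]$. In each case below, there is a load-only instance with one time step, an affine cost and arbitrarily small loads that has the stated property.*

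1. *If $\Gamma_n>\kappa+1$, then $val(P_3)<val(P_1)$, with no line limits.*
2. *If $\Gamma_n>2$ and $n$ has a child, then $val(P_3)<val(P_1)$, with a current limit only on the line of that child.*
3. *If $\Gamma_n>1$, then $(P_{\rm SDP})$ is feasible and $(P_3)$ is infeasible, with fixed loads and no line limits.*

*Proof.* Fix $\varepsilon$ so small that the assumed inequality also holds with $\tilde H$ in place of $H$.

*Part 1.* Let each injection range over a small square around $s_k^{\rm ref}$. Set $\underline v_n=|U_n|^2$ and take $F$ as the cost. By Lemma 4, $val(P_1)=1$.

Take a small non-zero $\delta\in\mathbb R^3$ with $\langle\delta\rangle=0$, and consider the straight point with $W_n=Ee^{\mathbf i\delta}$. It is feasible, because $|W_n|=\mathbf 1$. Up to $O(\|\delta\|^3)$, we have $\langle|D|^2\rangle=\langle\delta^2\rangle$ and $|D^0|^2=\langle\delta^2\rangle/2$. By (13), its cost is
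$$1-\frac{(\kappa-1)\tilde H-\kappa-1}{2\kappa\tilde H}\langle\delta^2\rangle+O(\|\delta\|^3)<1.$$

*Part 2.* Take the straight point of $D=\eta(\kappa\mathbf 1-E^*)$, with $\eta>0$. By (12),
$$F(\langle s\rangle)=1+(1+1/\tilde H)(\kappa+1)\eta^2.$$
Expanding $|W_n|=|1+\eta(\kappa E^*-E)|$ gives
$$\langle|W_n|\rangle^2=1+\tfrac12(\kappa+1)^2\eta^2+O(\eta^3).$$
Since $(\kappa-1)\tilde H>2$, we can fix a small $\eta$ such that $m=\langle|V_n|\rangle$ and $v^\star=|U_n|^2F(\langle s\rangle)$ satisfy $m^2>v^\star$.

Call the child $n+1$. Keep all currents on the path, and for small $\tau>0$ set
$$I_{n+1}=-\tau e^{-\mathbf i\pi/4}V_n/|V_n|,\qquad\overline{\mathcal I}_{n+1}=\tau^2.$$
Then $s_n$ changes by $O(\tau)$, and $s_{n+1}=-\tau e^{\mathbf i\pi/4}|V_n|+O(\tau^2)$. Let the injections range over rectangles in the closed third quadrant that contain these values and $0$. The point is then feasible for $(P_3)$.

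Suppose that a relaxed flow on the extended path has the mean injections of this point and satisfies $\mathcal I_{n+1}\le\tau^2$. Lemma 4, applied to its first $n$ lines, gives $v_n\le v^\star+O(\tau)$. Hence $v_{n+1}\le v^\star+O(\tau)$, and
$$\tau^2m^2+O(\tau^3)=|S_{n+1}|^2\le\tau^2(v^\star+O(\tau)).$$
This is false for small $\tau$.

The mean injections therefore lie outside the compact convex set of injections feasible for $(P_{\rm SOC})$ on the extended path. A strictly separating linear function provides the cost.

*Part 3.* Use phasors in $\mathbb C^2$ and take the straight point of $D=\eta\mathbf 1e_2$, with $\eta>0$ small. The first coordinates of its voltages and currents are multiples of $E$, and the second coordinates are multiples of $\mathbf 1$. Its injections $s$ are therefore equal on the three phases.

Fix the loads at these values and set $\underline v_n=|U_n|^2(1+\eta^2)$. The point is feasible for $(P_{\rm SDP})$. However,
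$$F(s)=1+(1+1/\tilde H)\eta^2/\kappa<1+\eta^2,$$
so $(P_1)$ is infeasible by Lemma 4.

By (11), $(P_3)$ has at most one feasible point. Such a point would be fixed by the symmetry $X\mapsto e^{2\pi\mathbf i/3}(X^{\rm b},X^{\rm c},X^{\rm a})$, whose fixed vectors are the multiples of $E$. It would thus be balanced, so $(P_3)$ is infeasible. ∎

## 5. NP-hardness above the threshold

Assume $\Gamma>\kappa+1$, so that $\gamma>0$. We build a time step whose nearly optimal points cluster around three unbalanced points. Storage then couples the choices made at different steps.

### 5.1. A time step with three states

Let $\eta=\varepsilon^2$, and let $\mathbb U$ be the set of cube roots of unity. For $\zeta\in\mathbb U$, let $s(\zeta)$ denote the injections of the straight point with $W_n=E\exp(2\mathbf i\eta\,\Im(\zeta E^*))$. This point has
$$D=D_\zeta=\eta(\zeta\mathbf 1-\zeta^*E^*)+O(\eta^2).$$

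Fix an integer $K$, independent of $\varepsilon$, such that the squares of half-side $K\eta$ around the $s_k^{\rm ref}$ contain all these injections. Let the injections range over these squares, and set $\underline v_n=|U_n|^2$. For small $\varepsilon$, this defines a load-only step in which the three points are feasible.

By (11), every feasible point is within $O(\eta)$ of the reference point. Let $\iota_k$ be the deviation of $I_k-I_{k+1}$ from its reference value, with $I_{n+1}=0$. Then (1) gives
$$s_k-s_k^{\rm ref}=E\iota_k^*+O(\varepsilon\eta),\qquad U_nD=M\sum_kZ_k\iota_k.$$
For the injections of one phase, define $x(s)=\Re\sum_kZ_k^*(s_k-s_k^{\rm ref})$. Phase by phase, we obtain
$$x(s)=\Re(E^*D)-\lambda\Re(D^0E^*)+O(\varepsilon\eta).\tag{14}$$

At the three special points, $z_nM\iota_n=(h_n/H)D_\zeta+O(\varepsilon\eta)$. Hence
$$x(s(\zeta))=-\lambda\eta\,\Re(\zeta E^*)+O(\varepsilon\eta),\tag{15}$$
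$$\Re\big(s_n^{\rm ref}-s_n(\zeta)\big)=\eta\,\Re(b\zeta E^*)+O(\varepsilon\eta),\qquad b=\frac{h_n}H\Big(\frac1{z_n^*}-\frac1{\kappa z_n}\Big).\tag{16}$$
Here $b\ne0$ because $\kappa>1$.

Each phase is given the convex cost
$$f(s)=F(s)-1+\mu\eta\,\big(x(s)-\lambda\eta/2\big)_+.$$

**Lemma 5.** *There are a positive integer $\mu$ and a constant $c_0>0$ such that the following hold for small $\varepsilon$.*

1. *For each $\zeta\in\mathbb U$, $\langle f(s(\zeta))\rangle=-\gamma\eta^2+O(\varepsilon\eta^2)$.*
2. *For every feasible point of the step, there is $\zeta\in\mathbb U$ with*
$$\langle f(s)\rangle\ge-\gamma\eta^2+c_0\|s-s(\zeta)\|^2-O(\varepsilon\eta^2).$$

*Proof.* Part 1 follows from (13) and (15), since the entries of $\Re(\zeta E^*)$ are $1,-\frac12,-\frac12$ in some order.

For part 2, write $E^*D=r+\mathbf i\delta$ with $r,\delta\in\mathbb R^3$, and let $e=\langle|W_n|^2\rangle-1=O(\eta)$. By the voltage limit, every entry of $|W_n|^2-1=2r+|D|^2$ lies in $[0,3e]$. Thus $r=O(e+\eta^2)$.

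Put $\xi=\langle\mathbf iE\delta\rangle$. Then
$$\delta=\langle\delta\rangle+2\Im(\xi E^*),\qquad\langle\delta^2\rangle=\langle\delta\rangle^2+2|\xi|^2,\qquad D^0=\xi+O(e+\eta^2).$$
Substituting in (13) and (14) gives
$$\langle f(s)\rangle=e+\frac{\langle\delta\rangle^2}H+R-\gamma|\xi|^2+\mu\lambda\eta^2G(\xi/\eta)+O(\eta e+\varepsilon\eta^2),\tag{17}$$
where $G(w)=\langle(-\Re(wE^*)-\frac12)_+\rangle$.

The zero set of $G$ is the triangle $\mathbb T=\operatorname{conv}\mathbb U$. For every $w$, the point $w/(1+6G(w))$ belongs to $\mathbb T$. Hence $\operatorname{dist}(w,\mathbb T)\le6G(w)$.

The function
$$\psi(w)=|w|^2-1+\operatorname{dist}(w,\mathbb U)^2=2|w|^2-2\max_{\zeta\in\mathbb U}\Re(w\zeta^*)$$
is non-positive on $\mathbb T$ and Lipschitz on bounded sets. The ratio $\xi/\eta$ is bounded independently of $\varepsilon$ and $\mu$. We can therefore fix $\mu$ so that $\gamma\psi(\xi/\eta)\le\mu\lambda G(\xi/\eta)$ at every feasible point.

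Let $\zeta\in\mathbb U$ be closest to $\xi/\eta$. For small $\varepsilon$, (17) yields
$$\langle f(s)\rangle\ge-\gamma\eta^2+\frac e2+\frac{\langle\delta\rangle^2}H+R+\gamma|\xi-\eta\zeta|^2-O(\varepsilon\eta^2).$$

Finally, $\|D-D_\zeta\|=O(e+\eta^2+|\langle\delta\rangle|+|\xi-\eta\zeta|)$, and the voltages are within $O(\sqrt R)$ of the straight point of $D$. The injections are locally Lipschitz in the voltages, so
$$\|s-s(\zeta)\|^2=O\big(e+\langle\delta\rangle^2+R+|\xi-\eta\zeta|^2+\eta^4\big).$$
The last two displays prove part 2. ∎

### 5.2. Coupling the time steps

**Theorem 4 (Hardness on a fixed network).** *Fix $u\in(0,\infty]$ and a network with rational impedances and rational $\kappa$, such that $\Gamma_n>\kappa+1$ at some bus. Consider load-only instances on this network, without line limits.*

1. *It is NP-hard to compute $val(P_3)$ within an additive tolerance given in binary. This holds even if the cost of each phase at each step is the maximum of two affine functions.*
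2. *If convex piecewise-linear cost terms may involve two time steps, the problem is strongly NP-hard, with a tolerance that is inverse polynomial in the number of steps.*

*Proof.* *Part 1.* Given positive integers $a_1,\dots,a_T$ with sum $A$, it is NP-complete to decide whether they split into three classes of equal sum. Indeed, this follows from PARTITION [17] by adding one item equal to half the total. Such a split exists exactly when $\sum_ta_t\zeta_t=0$ for some $\zeta_t\in\mathbb U$.

Take $\varepsilon=\varepsilon_0/A^2$, with $\varepsilon_0$ a small rational constant. Use $T$ copies of the step above, with lengths $\Delta_t=a_t/A$ and cost $\sum_t\Delta_tf(s_t)$.

The batteries start empty, have efficiency one, and charge at the rate
$$p_k^{\rm abs}=K\eta+\Re(s_k^{\rm ref}-s_k)\in[0,2K\eta].$$
The three batteries at bus $n$ have capacity $K\eta+b_0\eta/A$, where $b_0\in(0,|b|/4]$ is a fixed rational. All others have capacity $2K\eta$. The instance has polynomial size, and the reference point is feasible.

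Suppose that $\sum_ta_t\zeta_t=0$, and use $s(\zeta_t)$ at step $t$. By (16), each battery at bus $n$ ends with charge $K\eta+O(\varepsilon\eta)$. This schedule is feasible, so
$$val(P_3)\le-\gamma\eta^2+O(\varepsilon\eta^2).$$

Suppose now that no split exists. Given a feasible schedule, choose $\zeta_t$ by Lemma 5. The number $y=\sum_ta_t\zeta_t$ is a non-zero Eisenstein integer, so $|y|\ge1$. On some phase, $\Re(byE^*)\ge|b|/2$. By (16), the points $s(\zeta_t)$ would overfill the battery of that phase at bus $n$ by at least $|b|\eta/(4A)-O(\varepsilon\eta)$. Hence
$$\sum_t\Delta_t\|s_t-s(\zeta_t)\|\ge\frac{|b|\eta}{5A}.$$
Lemma 5 and Jensen's inequality give
$$val(P_3)\ge-\gamma\eta^2+\frac{c_0|b|^2\eta^2}{25A^2}-O(\varepsilon\eta^2).$$
For small $\varepsilon_0$, the two cases are separated by a constant multiple of $A^{-10}$.

*Part 2.* We reduce from graph 3-colouring [17]. Use one step of unit length for each of the $T$ vertices. Take $\varepsilon=\varepsilon_0/T$, give every battery the capacity $2TK\eta$, and give each phase the cost
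$$\sum_tf(s_t)+\eta\sum_{\text{edges }tt'}\big(-x(s_t)-x(s_{t'})-\lambda\eta\big)_+.$$

For a proper colouring $(\zeta_t)$, all edge terms vanish at the points $s(\zeta_t)$, by (15). The value is then at most $-T\gamma\eta^2+O(T\varepsilon\eta^2)$.

If no proper colouring exists, the labels given by Lemma 5 agree on some edge $tt'$. Let $\ell=\|s_t-s(\zeta_t)\|+\|s_{t'}-s(\zeta_{t'})\|$. By (15), on one phase the argument of this edge term is at least $\lambda\eta-O(\varepsilon\eta+\ell)$. Either it is at least $\lambda\eta/2$, or $\ell$ is at least a constant multiple of $\eta$. In both cases, Lemma 5 bounds the cost below by
$$-T\gamma\eta^2+c_1\eta^2-O(T\varepsilon\eta^2),$$
with a constant $c_1>0$.

For small $\varepsilon_0$, the two cases are separated by a constant multiple of $T^{-4}$. By Lemma 4, all numbers in the instance have $O(\log T)$ bits. ∎

## 6. Discussion on real distribution networks

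### 6.1. Three-wire and four-wire networks

Without a return conductor, $I_i^0=0$ and $\kappa$ plays no role. We may take $\kappa=1$, and balanced points satisfy the extra constraint. Under (H.NR), Theorem 1 then justifies the single-phase equivalent at any depth. This supports its use in [2] for three-wire medium-voltage feeders.

Now take four conductors with a common self-impedance $z_s$ and a common mutual impedance $z_m$, with the neutral grounded only at the substation. The phase-to-neutral impedance matrix [18] has diagonal entries $2(z_s-z_m)$ and off-diagonal entries $z_s-z_m$. This is our model with $\kappa=4$.

For $\kappa=4$, every non-slack bus has $\Gamma_i\ge3$. The semidefinite relaxation can then have a gap on two buses. A current limit on any line not incident to the substation can make balanced operation suboptimal.

### 6.2. Size of the error

A usual limit on negative-sequence unbalance is 2%; see for instance [19]. If it is imposed on both components in (3), Theorem 2 holds with $\chi\le1.0004$. Relaxing the voltage and current magnitude limits by 0.02% then covers the whole error. Under such a limit, Theorems 3 and 4 obstruct exactness and high-accuracy optimization, while the single-phase equivalent remains a close approximation in this sense. Without (3), the error can be large, as the examples below show.

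## 7. Case studies

### 7.1. Identical lines

For $\kappa=4$, the threshold $\kappa+1$ equals $5$.

| Depth | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Gamma$ | $3$ | $4$ | $23/5$ | $176/35$ |

Take $u=0.02$ and no current limits. Since $1.08\cdot23/5<5<176/35$, the single-phase equivalent is correct for all instances satisfying (H.NR) exactly when the depth is at most three. From depth four, the problem is NP-hard.

### 7.2. An unbounded ratio on three buses

Take $\kappa=4$, $u=\infty$, no line limits, and a path of two lines with real impedances $r_1,r_2$. All voltage magnitudes must lie in $[\nu,1]$, where $1/2\le\nu<1$.

Both buses have converters of sufficiently large rating that move power between phases. Bus 1 has no net injection, so $\langle s_1\rangle=0$. Bus 2 consumes active power $p=-\langle s_2\rangle\ge0$. Assumption (H.NR) holds. The single-phase equivalent is a series resistor, and its largest consumption is
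$$p_1=\frac{\nu(1-\nu)}{r_1+r_2}.$$

Let $X=(1,e^{-\mathbf i\pi/3},e^{\mathbf i\pi/3})$ and $Y=(1,e^{-\mathbf i\pi/6},e^{\mathbf i\pi/6})$, and set $V_1=\nu X$ and $V_2=\nu Y$. All six magnitudes equal $\nu$, and
$$(X|E)=N(X)=\frac23,\qquad(X|Y)=\frac{1+\sqrt3}6,\qquad N(Y)=\frac{4-\sqrt3}6.$$
Therefore
$$\langle s_1\rangle=-\frac{2\nu(1-\nu)}{3r_1}+\frac{(3-\sqrt3)\nu^2}{6r_2},\qquad p=\frac{(2\sqrt3-3)\nu^2}{6r_2}.$$
The choice $r_1/r_2=4(1-\nu)/((3-\sqrt3)\nu)$ makes this point feasible. For $\nu=0.95$ we get $p/p_1>1.71$, and $p/p_1\to\infty$ as $\nu\to1$.

This point has very large unbalance and losses. It shows what a formulation without (3) admits.

### 7.3. The factor $\kappa$ in Theorem 2 is optimal when $u=\infty$

Take a resistive path of $n\ge2$ lines with the same converters. Let $\vartheta=\pi/(2n)$, $c=\cos\vartheta$, and
$$r_{k+1}=c(1+c+c^2)r_k,\qquad V_k=c^{2k}\big(\cos(k\vartheta)E+\sqrt\kappa\sin(k\vartheta)\mathbf 1\big).$$
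Then $N(V_k)=c^{4k}$ and $(V_k|V_{k-1})=c^{4k-1}$, so
$$S_k=-\frac{c^{4k-1}(1-c)}{r_k},\qquad\hat S_{k+1}=-\frac{c^{4k}(1-c^3)}{r_{k+1}}=S_k.$$
The intermediate buses have no net injection, and the last bus consumes. All three of its squared voltage magnitudes equal $\kappa c^{4n}$, which tends to $\kappa$.

Impose $\underline v_n=\kappa c^{4n}$ and make the other limits inactive. Then $(P_3)$ is feasible. Every relaxed flow has $v_n\le1$, so $(P_{\rm SOC}^\chi)$ is infeasible for $\chi<\kappa c^{4n}$.

## 8. Conclusion

For balanced data without reverse flow, the index $\Gamma$ determines how far the zero-gap result of [2] extends to three separately controlled phases. The semidefinite threshold is exact, and the two thresholds for the single-phase equivalent are sharp up to the factor $1+4u$. Beyond $\kappa+1$, no polynomial-time method can replace the single-phase computation at arbitrary accuracy unless P = NP.

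We have not determined the exact thresholds for a fixed $u>0$, nor the complexity when only the current threshold is exceeded. Line-dependent or complex ratios $\kappa$ also remain to be treated.
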